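# Order Preservation of Monotone P-Splines: An Exact Threshold for the First-Order Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brunk's isotonic estimator is monotone in the data: raising a response never lowers the fit. This paper determines when the monotone P-spline with the first-order difference penalty has the same property. For any degree, knots and design, the optimal spline coefficients are an order preserving function of the B-spline weighted responses if and only if the penalty parameter is at least the Perron root of an explicit nonnegative matrix. From this threshold on, the coefficients obey a Brunk-type max–min formula of weighted averages, and the sup-norm Lipschitz constant in the responses equals one. Moreover, pooling adjacent violators is exact, and ties only break as the penalty grows. For equally spaced knots and design points, with at least two points per knot interval, the limit of the threshold is computed. Each of these properties fails below the limit once there are enough knots. For dense designs the limit is $\mathrm e(10p-1)/120+O(1/p)$ times the number of points per knot interval, where $p$ is the degree. In the equally spaced case we also obtain a pointwise risk bound and show that the estimator is asymptotically equivalent to Brunk's at sufficiently flat interior points.

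## 1 Introduction

Monotone relations arise in calibration, dose–response studies and many physical models, and they usually have to be recovered from noisy measurements. Let $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, where $f:[0,1]\to\mathbb R$ is nondecreasing. The classical estimator is Brunk's [2, 16],

$$f_n(x_i)=\max_{s\le i}\min_{t\ge i}\frac{y_s+\cdots+y_t}{t-s+1}.\tag{1}$$

It is monotone in two senses: in $x_i$, and in the data $y$. The second property keeps the fit within the range of the data, so that binary responses yield probabilities. It also makes the estimator nonexpansive in the sup-norm; see [20] for other norms.

Shen and Wang [17] studied a smooth alternative, the monotone P-spline. It fits a B-spline of degree $p$ with nondecreasing coefficients and penalizes their first differences; related estimators appear in [15, 18]. They point out that the coefficients are piecewise linear in the data, with exponentially many pieces and no available closed form. Their central result is a Lipschitz bound that is uniform in the number of knots. It requires equally spaced design points and knots and, for $p\ge2$, a normalized penalty that grows like a power of $n$. Lebair and Shen [13] proved a uniform Lipschitz bound for unpenalized splines under higher-order derivative constraints, with regularity conditions on the knots and design.

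We ask whether the monotone P-spline is monotone in the second sense. For $p\le1$ this is a question about tridiagonal M-matrices, familiar from discrete maximum principles for linear finite elements [7]. For $p\ge2$ the Hessian generally has positive off-diagonal entries whatever the penalty, so that criterion never applies. The question nevertheless has an exact answer. The contributions are as follows.

• For every degree, knot sequence and design, order preservation of the coefficients in the B-spline weighted responses is equivalent to $\lambda\ge\lambda_c$, where $\lambda$ is the penalty parameter and $\lambda_c$ is an explicit Perron root (Theorem 3.1). Then (1) extends to the P-spline, and the Lipschitz constant in $y$ is one. If the boundary knots are clamped at the extreme design points, every smaller penalty makes the fit to some binary data leave $[0,1]$.

• For $\lambda\ge\lambda_c$, pooling adjacent violators computes the estimator, and the ties are nested along the penalty path (Theorem 3.2).

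• In the equally spaced case, with $p\ge1$ and at least two points per knot interval, the limit of $\lambda_c$ is found. It is sharp for order preservation, the max–min formula, pooling and nesting (Theorem 4.1). Above it, the max–min formula yields a pointwise risk bound and the limit law at sufficiently flat interior points (Theorem 4.2).

Burdakov and Sysoev [3] proved that pooling is exact for penalized isotonic regression with one parameter per observation. The underlying mechanism goes back to Chandrasekaran's method for Z-matrices [4]. Pointwise max–min formulas for total variation denoising are given in [5, 6]. Every continuous piecewise linear function has some max–min representation [14]; the point here is that the weights are nonnegative and the left–right structure of (1) is retained. We have not found the threshold for $p\ge2$ in the literature.

Section 2 formulates the problem. Section 3 establishes the threshold and its implications, and Section 4 treats the equally spaced case. Section 5 gives examples and discusses limitations, and Section 6 concludes.

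## 2 Problem Formulation and Optimality Conditions

Let $B_1,\dots,B_N$, $N\ge2$, be the B-splines of degree $p\ge0$ on an arbitrary knot sequence, with $\sum_kB_k=1$ on $[0,1]$. The tail sums $F_j=\sum_{k>j}B_k$, $1\le j<N$, are nondecreasing on $[0,1]$ with values in $[0,1]$; see [8]. Let $0\le x_1\le\dots\le x_n\le1$ with $n\ge2$, and let $X=[B_k(x_i)]_{i,k}$. Inequalities between vectors or matrices are entrywise.

Define matrices $D$, $C$ and $U$ by

$$(Db)_j=b_{j+1}-b_j,\qquad (Cb)_j=\sum_{k\le j}b_k,\qquad (Ud)_k=\sum_{j<k}d_j,$$

where $1\le j<N$ and $1\le k\le N$. Then $DU=I$, $CD^T=-I$, $C+U^T=\mathbf 1\mathbf 1^T$ and $b=b_1\mathbf 1+UDb$.

For $\lambda>0$ put $\Gamma=X^TX$ and $H=\Gamma+\lambda D^TD$. Since $X\mathbf 1=\mathbf 1$, the matrix $H$ is positive definite. For $z\in\mathbb R^N$ let

$$\hat b(z)=\arg\min_{Db\ge0}\ \tfrac12b^THb-z^Tb.\tag{2}$$

The monotone P-spline is $\hat f=\hat f_y=\sum_k\hat b_kB_k$ with $z=X^Ty$. Our $\lambda$ is the $\lambda^*$ of [17], and $z$ is a multiple of their $\bar y$.

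For $S\subseteq\{1,\dots,N-1\}$ let $V_S=\{b:(Db)_j=0\text{ for }j\notin S\}$. Write $G_Sz$ for the minimizer over $V_S$ of the objective in (2). Thus

$$G_S=E(E^THE)^{-1}E^T,$$

where the columns of $E$ are the indicators of the consecutive blocks of tied coefficients. We have $G_SHb=b$ for $b\in V_S$. In particular,

$$G_S\Gamma\mathbf 1=G_SX^T\mathbf 1=\mathbf 1.\tag{3}$$

Let $\Pi_S$ be the diagonal matrix whose diagonal is the indicator of $S$. Condition (4) below is [17, Lemma 2.2].

**Lemma 2.1.** *We have $b=\hat b(z)$ if and only if*

$$\mathbf 1^T(\Gamma b-z)=0,\qquad \lambda Db=[C(\Gamma b-z)]_+,\tag{4}$$

*and $b=G_Sz$ if and only if*

$$\mathbf 1^T(\Gamma b-z)=0,\qquad \lambda Db=\Pi_SC(\Gamma b-z).\tag{5}$$

*Proof.* Use the variables $b_1$ and $d=Db$. The derivative of the objective in $b_1$ is $\mathbf 1^T(\Gamma b-z)$. When it vanishes, the gradient in $d$ is $\lambda d-C(\Gamma b-z)$. Complementarity of this gradient with $d\ge0$ is (4). Its vanishing on $S$, with $d=0$ off $S$, is (5). □

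Hence $\hat b(z)=G_Sz$ whenever $C(\Gamma G_Sz-z)$ is nonnegative on $S$ and nonpositive off $S$, and some $S$ always satisfies this. These sign conditions are linear in $z$ and rational in $\lambda$. So a segment of vectors $z$, or an interval of values of $\lambda$, is covered by finitely many relatively closed intervals on each of which $\hat b=G_Sz$ for a fixed $S$.

The next identity compares $\hat b$ with every linear piece.

**Lemma 2.2.** *Let $r=C(\Gamma\hat b-z)$, $S^*=\{j:r_j>0\}$ and $q^S=\lambda^{-1}(r_+-\Pi_Sr)$. Then $q^S\ge0$, and $q^S_j=0$ if $j$ lies in both or neither of $S$ and $S^*$. Moreover,*

$$\hat b-G_Sz=(I-G_S\Gamma)Uq^S.\tag{6}$$

*Proof.* The statements on $q^S$ are immediate. By (4), the vector $\hat b-Uq^S$ satisfies (5) with $z$ replaced by $z-\Gamma Uq^S$. This is (6). □

## 3 Order Preservation of Optimal Spline Coefficients

Define the nonnegative matrix $T=C\Gamma U$ and its spectral radius:

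$$T_{jk}=\sum_{i=1}^n\big(1-F_j(x_i)\big)F_k(x_i),\qquad \lambda_c=\rho(T).\tag{7}$$

**Theorem 3.1.** *For any degree, knots and design, and any $\lambda>0$, the following are equivalent:*

(a) *$\lambda\ge\lambda_c$;*

(b) *$G_S\ge0$ for every $S$;*

(c) *$\hat b(z)\le\hat b(z')$ whenever $z\le z'$ in $\mathbb R^N$.*

*Under these conditions every row of $G_SX^T$ is a probability vector, and*

$$\hat b_k=\max_{\alpha}\min_{\beta}\,(G_{\alpha\cup\beta}z)_k=\min_{\beta}\max_{\alpha}\,(G_{\alpha\cup\beta}z)_k,\tag{8}$$

*where $\alpha\subseteq\{1,\dots,k-1\}$ and $\beta\subseteq\{k,\dots,N-1\}$. Furthermore, for all $y,y'$:*

(d) *$y\le y'$ implies $\hat f_y\le\hat f_{y'}$ on $[0,1]$;*

(e) *$\sup_{[0,1]}|\hat f_y-\hat f_{y'}|\le\|y-y'\|_\infty$;*

(f) *$\min_iy_i\le\hat f_y\le\max_iy_i$ on $[0,1]$.*

*If $B_1(x_1)=B_N(x_n)=1$, then each of (d), (e) and (f) is also equivalent to (a).*

For $X=I$ and $\lambda\downarrow0$, the matrix $G_S$ averages over blocks and (8) becomes (1).

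The proof has three steps. First, for matrices with the sign pattern of $H$, positivity of the last column of the inverse forces positivity of the whole inverse. Second, that column is given by a Neumann series in $\Pi_ST/\lambda$, and ties only make this matrix smaller. One spectral condition therefore controls all $2^{N-1}$ pieces. Third, (6) converts positivity into a saddle point.

### 3.1 Positivity of the Linear Pieces

The following lemma uses the ground state substitution of Sturm–Liouville theory.

**Lemma 3.1.** *Let $A$ be a symmetric positive definite $m\times m$ matrix with $A_{kl}\ge0$ for $|k-l|\ge2$. If $\phi=A^{-1}\mathbf e_m>0$, then $A^{-1}>0$.*

*Proof.* Write $b_k=\phi_kv_k$ with $v_k=\xi_k+\dots+\xi_m$. Thus $b=R\xi$, where $R\ge0$ is invertible and has last column $\phi$. From $2v_kv_l=v_k^2+v_l^2-(v_k-v_l)^2$ and $A\phi=\mathbf e_m$ we get

$$b^TAb=\phi_m\xi_m^2-\sum_{k<l}A_{kl}\phi_k\phi_l(\xi_k+\dots+\xi_{l-1})^2.$$

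Mixed terms arise only when $l\ge k+2$, and their coefficients are nonpositive. So $R^TAR$ is positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is nonnegative [1, Chapter 6] and has a positive diagonal. Therefore $A^{-1}=R(R^TAR)^{-1}R^T$ dominates a positive multiple of $\phi\phi^T$. □

**Proposition 3.1.** *For every $S$, we have $G_S>0$ if $\lambda>\lambda_c$, and $G_S\ge0$ if $\lambda\ge\lambda_c$.*

*Proof.* Let $\lambda>\lambda_c$, $\phi=G_S\mathbf e_N$ and $d=D\phi$. Since $C\mathbf e_N=0$, equation (5) gives

$$\lambda d=\phi_1\Pi_SC\Gamma\mathbf 1+\Pi_STd.$$

As $\rho(\Pi_ST)\le\rho(T)<\lambda$, the matrix $(\lambda I-\Pi_ST)^{-1}$ is nonnegative. Hence $\phi=\phi_1(\mathbf 1+Uq)$ with $q\ge0$. The condition $\mathbf 1^T\Gamma\phi=1$ forces $\phi_1>0$, so $\phi>0$.

The matrix $A=E^THE$ is the sum of a nonnegative matrix and a tridiagonal one. The last column of $A^{-1}$ lists the block values of $\phi$. Lemma 3.1 gives $A^{-1}>0$, and thus $G_S>0$. The case $\lambda=\lambda_c>0$ follows by continuity. □

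The same lemma, applied to the cumulative residuals, shows that each piece preserves monotone data.

**Proposition 3.2.** *Let $\lambda\ge\lambda_c$. If $y$ is nondecreasing, so is $G_SX^Ty$. In particular, $Q_S:=DG_S\Gamma U\ge0$.*

*Proof.* By continuity we may assume $\lambda>\lambda_c$. Let $\Delta$ be the $(n-1)\times n$ difference matrix, and put $Z=\Delta XU$. Then $Z_{ij}=F_j(x_{i+1})-F_j(x_i)\ge0$.

For any $y$, let $b=G_SX^Ty$ and $R_i=\sum_{l\le i}(Xb-y)_l$ for $i<n$. The residuals sum to zero, so $Xb-y=-\Delta^TR$, and (5) becomes $\lambda Db=\Pi_SZ^TR$. Applying $\Delta$ to the residuals and using $\Delta Xb=ZDb$, we obtain

$$AR=\Delta y,\qquad A=\Delta\Delta^T+\lambda^{-1}Z\Pi_SZ^T.$$

The matrix $A$ is positive definite and is nonnegative outside its three central diagonals. For $y=\mathbf e_n$ we have $\Delta y=\mathbf e_{n-1}$, and $R>0$ because $b>0$. So $A^{-1}>0$ by Lemma 3.1.

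Consequently $\Delta y\ge0$ implies $R\ge0$ and $Db\ge0$. The last assertion follows because the columns of $XU$ are nondecreasing. □

### 3.2 Proof of Theorem 3.1

*Sufficiency.* Proposition 3.1 shows that (a) implies (b). Assume (b). By (3), the rows of $G_SX^T$ and $G_S\Gamma$ are probability vectors, so the entries of $G_S\Gamma U$ lie in $[0,1]$. Hence the $(k,j)$ entry of $(I-G_S\Gamma)U$ is nonnegative for $j<k$ and nonpositive for $j\ge k$.

Split $S^*$ into $\alpha^*=\{j\in S^*:j<k\}$ and $\beta^*=S^*\setminus\alpha^*$. Lemma 2.2 gives, for all $\alpha$ and $\beta$,

$$(G_{\alpha\cup\beta^*}z)_k\le\hat b_k\le(G_{\alpha^*\cup\beta}z)_k.$$

This saddle point proves (8). Statements (c)–(f) follow from (8), because $\hat f(x)$ is a convex combination of the $\hat b_k$.

*Necessity.* Suppose $0<\lambda<\lambda_c$. By the Perron–Frobenius theorem there is a nonzero $v\ge0$ with $v^TT=\lambda_cv^T$. Let $m$ be the largest index with $v_m>0$. We claim that

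$$z_1=\dots=z_m=0\ \text{ and }\ \hat b(z)\ge0\quad\Longrightarrow\quad (X\hat b)_i=0\ \text{ whenever }F_m(x_i)<1.\tag{9}$$

Indeed, let $d=D\hat b\ge0$. For $j\le m$, equation (4) gives $\lambda d_j=(C\Gamma\hat b)_j\ge(Td)_j$. Thus $\lambda v^Td\ge\lambda_cv^Td$, which forces $d_m=0$. Therefore $\sum_i(1-F_m(x_i))(X\hat b)_i=(C\Gamma\hat b)_m=0$, and (9) follows.

Suppose that (c) holds, and take $z=\mathbf e_{m+1}$. Then $\hat b(z)\ge\hat b(0)=0$. Since $\lambda_cv_m=\sum_{j\le m}v_jT_{jm}$ and $T_{jm}\le T_{mm}$ for $j\le m$, we have $T_{mm}>0$. So $0<F_m(x_i)<1$ for some $i$. By (9),

$$0=(X\hat b)_i\ge\hat b_{m+1}F_m(x_i),$$

whence $\hat b_{m+1}=0$. Optimality along the ray through $\hat b$ gives $\hat b^TH\hat b=z^T\hat b=0$. Thus $\hat b=0$, contradicting $\mathbf 1^T\Gamma\hat b=1$.

Finally let $B_1(x_1)=B_N(x_n)=1$. Constants are reproduced, so each of (d) and (e) implies (f). Suppose that (f) holds. Take $y_i=1$ if $F_m(x_i)=1$ and $y_i=0$ otherwise. Then $y_1=0$, $y_n=1$ and $z_1=\dots=z_m=0$. Also $\hat b_1=\hat f(x_1)\ge0$.

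By (9) and (f), $X\hat b\le y$. The two vectors have the same sum, so they are equal. Now (4) gives $D\hat b=0$, and $y$ is constant, a contradiction. □

### 3.3 Implications of Order Preservation

The threshold is controlled by the degree and the local sample size alone.

**Proposition 3.3.** *If $p=0$ then $\lambda_c=0$, and if $p=1$ then $\lambda_c=\max_j\Gamma_{j,j+1}$. If every knot interval contains at most $M$ design points, then $\lambda_c\le\mathrm e^2p^2M/4$.*

*Proof.* The knot interval of $x_i$ determines an integer $a_i$ such that $B_k(x_i)=0$ unless $a_i\le k\le a_i+p$. The $i$th term of $T_{jk}$ is at most one, and it vanishes unless $k-p<a_i\le j$. So $T$ is triangular for $p\le1$, which gives the first two statements. In general $T_{jk}\le M(j-k+p)_+$.

For $\kappa>0$ let $v_k=\mathrm e^{\kappa k}$, and note that

$$\sum_{l\ge1}l\,\mathrm e^{-\kappa l}=\frac1{4\sinh^2(\kappa/2)}\le\kappa^{-2}.\tag{10}$$

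It follows that $Tv\le M\mathrm e^{\kappa p}\kappa^{-2}v$, so $\rho(T)\le M\mathrm e^{\kappa p}\kappa^{-2}$. For $p\ge1$ take $\kappa=2/p$. □

Consider the following *pooling algorithm*. Start with $S=\{1,\dots,N-1\}$ and compute $b=G_Sz$. If $Db\ge0$, stop. Otherwise remove from $S$ any nonempty set of indices $j$ with $(Db)_j<0$, and repeat. A tie is never released.

**Theorem 3.2.** *Let $\lambda>0$ and $\lambda\ge\lambda_c$.*

(a) *The map $y\mapsto X\hat b$ is nonexpansive in every $\ell_q$-norm, $1\le q\le\infty$.*

(b) *The pooling algorithm returns $\hat b$ after at most $N$ linear solves.*

(c) *For fixed data, $\lambda D\hat b$ is nondecreasing in $\lambda$ on this range. Hence the set of ties shrinks as $\lambda$ grows, and at most $N$ tie patterns occur.*

*Proof.* (a) Each $XG_SX^T$ is symmetric and stochastic, so its $\ell_q$-norm is one. Add the resulting bounds over the finitely many pieces of the segment joining two data vectors.

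(b) Suppose $S\supseteq S^*$, as is true initially. By (6), $D\hat b-DG_Sz=q^S-Q_Sq^S$. For $j\in S^*$ we have $q_j^S=0$, so Proposition 3.2 gives $(DG_Sz)_j\ge(D\hat b)_j>0$. No element of $S^*$ is therefore ever removed. At termination $G_Sz$ is feasible and minimizes the objective over a space containing $\hat b$. Thus it equals $\hat b$.

(c) On an interval where $\hat b=G_Sz$, put $d=D\hat b\ge0$. Then $\partial_\lambda\hat b=-G_SD^Td$. Since $Ud\in V_S$,

$$Ud=G_SHUd=G_S\Gamma Ud+\lambda G_SD^Td.$$

Applying $D$ yields $\partial_\lambda(\lambda d)=Q_Sd\ge0$. □

## 4 Asymptotic Properties for Equally Spaced Designs

Throughout this section $p\ge1$, $x_i=i/n$, and $n=KM$ with an integer $M\ge2$. The basis is

$$B_k(x)=\mathcal N_p(Kx-k+p+1),\qquad 1\le k\le N=K+p,$$

where $\mathcal N_p$ is the cardinal B-spline of degree $p$ on $[0,p+1]$. Thus $B_k(x)>0$ exactly when $Kx<k<Kx+p+1$.

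### 4.1 The Limiting Threshold

Put $\gamma_m=\sum_{i\in\mathbb Z}\mathcal N_p(i/M)\mathcal N_p(i/M+m)$. This sequence is symmetric, sums to $M$, and is positive exactly for $|m|\le p$. We have $\Gamma_{kl}\le\gamma_{k-l}$, with equality when $p+1\le k\le K$. Define

$$\Lambda=\Lambda_{p,M}=\inf_{\kappa>0}\frac{\sum_m\gamma_m\mathrm e^{\kappa m}}{4\sinh^2(\kappa/2)}.\tag{11}$$

**Theorem 4.1.** (a) *For every $K$, $\lambda_c\le\Lambda$. For fixed $p$ and $M$, $\lambda_c\to\Lambda$ as $K\to\infty$.*

(b) *Fix $p$, $M$ and $0<\lambda<\Lambda$. For all sufficiently large $K$:*

- (i) *the data $y=(0,\dots,0,1)^T$ give $\hat f(x_1)<0$, so (d), (e) and (f) of Theorem 3.1 all fail;*
- (ii) *formula (8) fails for some $y$;*
- (iii) *for some $y$, pooling all violators at each step does not return $\hat b$;*
- (iv) *for some $y$, a tie is present at $\lambda$ and absent at all slightly smaller penalties.*

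(c) *The limit $\ell_p=\lim_{M\to\infty}\Lambda_{p,M}/M$ exists. We have $\ell_1=1/6$, $\ell_2=1/4+1/\sqrt{30}$, and*

$$\ell_p=\frac{\mathrm e\,(10p-1)}{120}+O(p^{-1})\qquad(p\to\infty).$$

Part (b) rests on a standard principle of oscillation theory [10]: a linear recurrence without positive characteristic roots has no long nonzero solutions of one sign.

**Lemma 4.1.** *Let $0<\lambda<\Lambda$. There is $L_0=L_0(p,M,\lambda)$ with the following property. If $L_0\le L\le N$, $(Hb)_k=0$ for $p+1\le k\le L-p$, and $b_1,\dots,b_L$ is monotone, then $b_1=\dots=b_L=0$.*

*Proof.* In these rows $(Hb)_k=\sum_m\chi_mb_{k+m}$, where

$$\chi(s)=\sum_m\chi_ms^m=\sum_m\gamma_ms^m-\lambda(s-2+s^{-1}).$$

By (11) and symmetry, $\chi>0$ on $(0,\infty)$. Also $\chi_{\pm p}>0$; for $p=1$ this holds because $\Lambda=\gamma_1$. Pólya's theorem [11, §2.24] states that a polynomial positive on $[0,\infty)$ has only positive coefficients after multiplication by $(1+s)^r$, for all large $r$. We apply it to $s^p\chi(s)$ with $r=L-2p-2$.

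The differences $d=Db$ satisfy $\sum_m\chi_md_{p+1+i+m}=0$ for $0\le i\le r$. Summing with weights $\binom ri$ shows that a combination of $d_1,\dots,d_{L-1}$ with positive coefficients vanishes. These differences have one sign, so they are all zero. Finally, $0=(Hb)_{p+1}=Mb_1$. □

*Proof of Theorem 4.1.* (a) We have

$$T_{jk}\le\sum_{l\le j,\ l'>k}\gamma_{l-l'}\le\sum_m\gamma_m(j-k-m)_+.$$

Testing against $v_k=\mathrm e^{\kappa k}$ and using (10) gives $\lambda_c\le\Lambda$. The convergence follows from (b)(i) and Theorem 3.1.

(b)(i) Suppose $\hat f(x_1)\ge0$. All fitted values are then nonnegative, and they sum to one. Hence

$$\big(C(\Gamma\hat b-z)\big)_j=\sum_i\big(F_j(x_n)-F_j(x_i)\big)\hat f(x_i)\ge0.$$

By (4) and (5), $H\hat b=z$. Since $z_k=B_k(1)=0$ for $k\le K$, Lemma 4.1 with $L=N$ gives $\hat b=0$, a contradiction.

For the remaining parts, let $K\ge p$. The increasing design points $\max(k/M,k-p)/K$, $1\le k\le N$, lie in the open supports of the respective $B_k$. By the Schoenberg–Whitney theorem [8], $X$ has rank $N$. So every $z$ arises from some $y$.

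(ii) By Lemma 4.1, $\phi=H^{-1}\mathbf e_N$ has $(D\phi)_j<0$ for some $j$. Take $z=-D^T\mathbf e_j$. Then $\hat b=0$ by (4), whereas $(H^{-1}z)_N=-(D\phi)_j>0$. But (8) with $k=N$ requires $\hat b_N\ge(H^{-1}z)_N$.

(iii) Let $P=DH^{-1}D^T$ and $k=N-1$. We first show that $P_{jk}>0$ for some $j<k$. Otherwise the first $N-1$ entries of $b=H^{-1}D^T\mathbf e_k$ are nonincreasing, and they vanish by Lemma 4.1. Then $0=\mathbf 1^THb=b_N\sum_iB_N(x_i)$, so $b=0$, which is impossible.

Choose $b^\circ$ with $k$th increment $0$, $j$th increment $P_{jk}/2$, and all other increments $1$. Put $z=Hb^\circ-D^T\mathbf e_k$. Then $\hat b=b^\circ$ by (4), but $(DH^{-1}z)_j=-P_{jk}/2<0$. The first step thus creates a tie that $\hat b$ does not have.

(iv) Let $d^\circ=Db^\circ$ have $d^\circ_j=0$, $d^\circ_k=1$, and all other entries positive and so small that $(Pd^\circ)_j>0$. Put $z=Hb^\circ$, so that $\hat b=b^\circ$ has a tie. With $z$ fixed, the increments of the unconstrained solution have derivative $-Pd^\circ$ in the penalty. They are therefore all positive at slightly smaller penalties, where this solution equals $\hat b$.

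(c) As $M\to\infty$, $\gamma_m/M$ tends to $\mathcal N_{2p+1}(p+1+m)$, which is positive for $|m|\le p$. Hence

$$\ell_p=\inf_{\kappa>0}\frac{\Phi_p(\kappa)}{4\sinh^2(\kappa/2)},\qquad \Phi_p(\kappa)=\sum_m\mathcal N_{2p+1}(p+1+m)\,\mathrm e^{\kappa m}.$$

With $u=4\sinh^2(\kappa/2)$ we have $\Phi_1=1+u/6$ and $\Phi_2=1+u/4+u^2/120$. This gives $\ell_1$ and $\ell_2$. In general, Poisson summation yields

$$\Phi_p(\kappa)=\sum_{l\in\mathbb Z}\Big(\frac{2\sinh(\kappa/2)}{\kappa+2\pi\mathrm il}\Big)^{2p+2}.$$

Put $a=(p+1)/12$ and $\kappa^2=s/a$ with $s\in[1/2,2]$. The terms with $l\ne0$ are exponentially small in total. For $l=0$ use $\log(2\sinh(\kappa/2)/\kappa)=\kappa^2/24-\kappa^4/2880+O(\kappa^6)$. Uniformly in $s$,

$$\frac{\Phi_p(\kappa)}{4\sinh^2(\kappa/2)}=\frac{\mathrm e^s}{s}\Big(a-\frac{s^2}{120}-\frac s{12}\Big)+O(a^{-1}).$$

By (10), the left side is a positive combination of exponentials and so is convex in $\kappa$. The function $\mathrm e^s/s$ has a nondegenerate minimum at $s=1$. For large $p$ the infimum is therefore attained in this range of $s$, and it equals $\mathrm e(a-11/120)+O(a^{-1})$. □

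### 4.2 Pointwise Risk and Flat Points

Let $f$ be nondecreasing, and let the errors be independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\mu>0$ be deterministic. The penalty may be any measurable function of the data satisfying

$$\Lambda\le\lambda\le\mu nK.\tag{12}$$

Define the bandwidth $h=2\sqrt\mu+(2p+1)/K$. Let $f_n(x)$ denote the value of (1) at the first design point not less than $x$.

**Theorem 4.2.** *Assume (12).*

(a) *Let $\omega(t)=f(\min(x+t,1))-f(x)$. There is an absolute constant $c_0$ such that, for $x\ge0$ and $2h\le t\le1-x$,*

$$\Big(\mathbb E\big[\hat f(x)-f(x)\big]_+^2\Big)^{1/2}\le c_0\Big(\sum_{j\ge0}2^{-j}\omega(t+jh)+\frac{\sigma}{\sqrt{nt}}\Big).$$

*The mirror image bound holds for the negative part.*

(b) *Fix $x\in(0,1)$, and suppose that $f(x+t)-f(x)=(A+o(1))\operatorname{sgn}(t)|t|^\nu$ as $t\to0$, where $A,\nu>0$. If $h=o(n^{-1/(2\nu+1)})$, then*

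$$n^{\nu/(2\nu+1)}\big(\hat f(x)-f_n(x)\big)\to0\quad\text{in probability}.$$

In case (b), $n^{\nu/(2\nu+1)}(\hat f(x)-f(x))$ thus has the limit found by Wright [19] for Brunk's estimator. This is the slope at zero of the greatest convex minorant of $\sigma W(t)+A|t|^{\nu+1}/(\nu+1)$, where $W$ is two-sided Brownian motion.

**Lemma 4.2.** *Assume (12), and let $0\le x$ and $x+h\le v\le1$. For every $y$ there is a function $a:[0,1]\to[0,1]$ with $\sum_ia(x_i)>0$ and*

$$\hat f(x)\le\frac{\sum_ia(x_i)y_i}{\sum_ia(x_i)}.\tag{13}$$

*It is nondecreasing on $[0,x+h]$ and equal to one on $[x+h,v]$. On $[v,1]$ it is nonincreasing, with $a(u)\le2^{2-(u-v)/h}$. The mirror image lower bound also holds.*

*Proof.* Put $k=\lceil Kx\rceil+p$ and $m=\lceil Kv\rceil+p$. Then $\hat f(x)\le\hat b_k$. By (8), $\hat b_k\le g^TX^Ty$, where $g=G_S\mathbf e_k\ge0$ and $S=\alpha\cup\{m,\dots,N-1\}$ for some $\alpha\subseteq\{1,\dots,k-1\}$. By (5), $\mathbf 1^TXg=1$ and

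$$\lambda(Dg)_j=\begin{cases}\sum_{l\le j}(\Gamma g)_l,&j\in\alpha,\\-\sum_{l>j}(\Gamma g)_l,&j\ge m,\\0,&\text{otherwise}.\end{cases}$$

So $g$ is nondecreasing up to $k$, constant from $k$ to $m$, and nonincreasing afterwards.

Let $w=\Gamma\mathbf 1$, so that $w_l=M$ for $p+1\le l\le K$. Since $\Gamma$ has bandwidth $p$, we have $\lambda(g_j-g_{j+1})\ge\sum_{l>j+p}w_lg_l$ for $j\ge m$. Summing these inequalities gives

$$\lambda g_j\ge\sum_l(l-j-p)_+w_lg_l\qquad(j\ge m).$$

Let $r=2p+\lceil2K\sqrt\mu\rceil\le Kh$. If $j+r\le N$, keep only the terms with $l\le j+r-p$ to obtain

$$\lambda g_j\ge\tfrac12M(r-2p)^2g_{j+r}\ge2\lambda g_{j+r}.$$

Thus $g$ at least halves every $r$ steps after $m$.

Set $a=\sum_lg_lB_l/g_k$. Only indices $l\le m$ contribute at $u\le v$, and only $l>k$ contribute at $u\ge x+h$. For $j\ge0$, only $l>m+jr$ contribute at $u\ge v+(j+1)h$. The stated properties follow. The facts used about $\Gamma$, $w$ and the supports are invariant under reflection, so the max–min form of (8) gives the lower bound. □

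*Proof of Theorem 4.2.* (a) Use (13) with $v=x+t$. Since $nt\ge2nh\ge6$, the interval $[x+h,v]$ contains $q\ge nt/3$ design points. Each interval $(v+jh,v+(j+1)h]$ contains at most $nt$. So the weighted average of $f(x_i)-f(x)$ is at most

$$\omega(t)+12\sum_{j\ge0}2^{-j}\omega\big(t+(j+1)h\big).$$

The level sets of $a$ are intervals containing $[x+h,v]$. The weighted average of the errors is therefore a convex combination of averages over such intervals. Its absolute value is at most

$$\frac{|Z_0|}q+\max_i\frac{|Z_i^-|}{q+i}+\max_i\frac{|Z_i^+|}{q+i}.$$

Here $Z_0$ is the sum of the errors in $[x+h,v]$, and $Z_i^\pm$ are the sums of the next $i$ errors on either side. Doob's inequality on the ranges $2^jq\le q+i<2^{j+1}q$ bounds the $L_2$-norm of each term by a constant times $\sigma/\sqrt q$.

(b) We use Lemma 4.2 as an approximate form of Groeneboom's switching relation [9]. Put $\delta=n^{-1/(2\nu+1)}$ and $\eta=h/\delta\to0$. Fix $s\in\mathbb R$, let $c=f(x)+s\delta^\nu$, and define

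$$Y(u)=\sum_{x_i\le u}(y_i-c),\qquad V_n(t)=\frac{Y(x+\delta t)-Y(x)}{\sqrt{n\delta}}.$$

By Donsker's theorem, $V_n$ converges weakly, uniformly on compact sets, to

$$V(t)=\sigma W(t)+\frac{A|t|^{\nu+1}}{\nu+1}-st.$$

Since $f$ is monotone, $\mathbb EV_n(t)\ge|t|-O(1)$ for $x+\delta t\in[0,1]$. With the maximal inequality from (a), this shows that $\inf_{|t|\ge R}V_n\to\infty$ in probability as $n\to\infty$ and then $R\to\infty$.

Hence $m_n^-=\inf_{t\le0}V_n$ and $m_n^+=\inf_{t\ge0}V_n$ converge jointly to the corresponding infima of $V$. Moving the cut point by $o(1)$ changes them by $o_p(1)$. Their limits differ almost surely, because $V$ has a unique minimizer [12, Lemma 2.6], and it is not zero.

By (1), the events $\{f_n(x)>c\}$ and $\{m_n^+>m_n^-\}$ therefore differ by an event of probability $o(1)$. Letting $s\to\pm\infty$ also shows that $\delta^{-\nu}(f_n(x)-f(x))$ is tight.

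Now suppose that $\hat f(x)>c$. Apply (13) with $v=x+\delta t$, where $\eta\le t\le R$. Decomposing $a$ into level sets gives

$$\int_0^1\big[Y(u_2(\theta))-Y(u_1(\theta))\big]\,d\theta>0,$$

with $u_1(\theta)\le x+h$ and $v\le u_2(\theta)\le v+h\log_2(4/\theta)$. Consequently

$$\inf_{t\le\eta}V_n\le\inf_{\eta\le t\le R}V_n+\int_0^1\Omega_n\big(\eta\log_2(4/\theta)\big)\,d\theta,\tag{14}$$

where $\Omega_n(\zeta)=\sup\{|V_n(t')-V_n(t)|:0\le t\le R,\ t\le t'\le t+\zeta\}$.

For fixed $\theta$ the integrand tends to zero in probability. Also $|f(x+t)-f(x)|=O(|t|^\nu)$ on the whole interval. Doob's inequality then gives $\|\Omega_n(\zeta)\|_{L_2}=O((1+\zeta)^{\nu+1})$, uniformly in $n$. By uniform integrability and dominated convergence, the integral in (14) tends to zero in $L_1$.

Letting $R\to\infty$, we obtain $\mathbb P(\hat f(x)>c,\ m_n^+<m_n^-)\to0$. Thus $\mathbb P(\hat f(x)>c\ge f_n(x))\to0$. The mirror argument gives $\mathbb P(\hat f(x)<c<f_n(x))\to0$. Applying both statements on a fine finite grid of values of $s$, and using tightness, completes the proof. □

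## 5 Examples and Discussions

### 5.1 Examples

**Example 1.** Take the quadratic Bernstein basis and the design $(0,1/2,1)$. Then $T=(1/4,3/4)^T(3/4,1/4)$, so $\lambda_c=3/8$. For $y=(0,0,1)^T$ and $\lambda=1/4$, the fitted values are $(-1,10,31)/40$. At $\lambda=3/8$ they are $(0,3,8)/11$. The left endpoint reaches zero exactly at the threshold.

**Example 2.** For cubic splines, $\Phi_3=1+u/3+u^2/40+u^3/5040$, which gives $\ell_3\approx0.6571$. The approximation in Theorem 4.1(c) gives $0.6569$. In terms of $\mu=\lambda/(nK)$, the condition $\lambda\ge\Lambda$ reads $\mu K^2\ge\Lambda/M$. It asks only that $\sqrt\mu$ be at least a constant multiple of the knot spacing.

**Example 3.** The simulations in [17] include $f(x)=(2x-1)^3$. Their Theorems 4.2 and 4.3 give a normal limit at rate $n^{2/5}$ for $\lambda/(nK)\asymp n^{-2/5}$ and $K\asymp n^\gamma$. Under this tuning with $1/5<\gamma<1$, Theorem 4.2(b) above applies at $x=1/2$ with $\nu=3$. The rate there is $n^{3/7}$, and the limit is that of Brunk's estimator. So the positivity of $f'$, which enters the proofs in [17], cannot be dropped.

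### 5.2 Discussions

The order of the penalty matters. With equally spaced knots, $p\ge1$ and $n\ge3$ distinct design points, no second-order difference penalty makes $y\mapsto\hat f_y$ order preserving. Such a penalty reproduces nondecreasing affine data. For $y=\mathbf e_n$, comparison with zero and with the line through the last two observations would give $\hat f\ge0$ and $\hat f(x_n)\ge1$. The fitted values sum to one, so the fit would interpolate. Optimality along the ray through $\hat b$ would then force a zero penalty. Hence $\hat f$ would be affine, which is impossible.

Two limitations should be noted. For a fixed design, $\lambda\ge\lambda_c$ is shown to be necessary for Theorem 3.1(b) and (c), and for (d)–(f) under the clamping condition. For formula (8), pooling and nesting, necessity is proved only in the limiting sense of Theorem 4.1. Also, a Lipschitz constant larger than one below the threshold does not rule out a uniform bound there.

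## 6 Conclusions

For the monotone P-spline with the first-order difference penalty, a single Perron root decides whether the coefficients are monotone in the weighted responses. From that value on, the estimator shares the max–min structure, the unit Lipschitz constant and the pooling algorithm of Brunk's estimator, for any degree, knots and design. In the equally spaced case, the limiting threshold marks the point at which the recurrence behind the normal equations ceases to oscillate.
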